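# On the Expected Number of Dual Simplex Iterations in Discrete Linear $L_1$ Approximation with an Arbitrary Matrix and Noisy Data

Claude

*Autonomous unpublished manuscript*

A randomized pivot rule and a randomized starting reference are given for the dual simplex algorithm which solves $n$ linear equations in $m$ unknowns in the $L_1$ norm. The matrix is any fixed matrix of rank $m$. Only the right side is perturbed, by independent Laplace errors of scale $\sigma$. The exact solution of the perturbed problem is reached after an expected $O(m^{3/2}n\sqrt\kappa\,\log^2(n\kappa))$ iterations, where $\kappa-1$ is the least mean absolute residual of the unperturbed problem divided by $\sigma$. No Haar condition, condition number, bit length or stopping tolerance enters. If the unperturbed equations are consistent, the bound is nearly linear in $n$, and no rule starting independently of the data is sublinear for all matrices.

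The result extends to Gaussian errors and to linear programming in bounded variables. In particular, a polynomial bound holds for every bounded linear program when only its objective is perturbed, provided the ranges of the variables are given and the perturbation is measured relative to them.

## 1. Introduction

We treat two problems. In both, $C$ is a real $n\times m$ matrix of rank $m<n$ with rows $c_1,\dots,c_n$, and $f$ is an $n$ vector. The residuals of $a\in\mathbb R^m$ are $r_j(a)=c_ja-f_j$.

(a) Minimize $\|r(a)\|_1$. For $c_j=(\phi_1(x_j),\dots,\phi_m(x_j))$, this is the discrete linear $L_1$ approximation problem.

(b) Given an $m$ vector $b$, maximize $f^Tw$ subject to

$$C^Tw=b,\qquad -1\le w_j\le 1,\quad j=1,\dots,n. \tag{1}$$

We always assume that (1) is feasible. The dual of (b) is to minimize

$$R(a)=\|r(a)\|_1+b^Ta. \tag{2}$$

Thus (a) is the dual of (b) with $b=0$, as in Wagner [16].

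Usow [15] solved (a) by descending along the edges of the graph of $R$. Abdelmalek [1] identified this descent with a dual simplex algorithm for (b), and removed the Haar condition. Barrodale and Roberts [4] gave a related method. These methods perform well in computation (see also [13]), and the question is whether their efficiency can be proved.

Probabilistic analyses of the simplex method, from Borgwardt [6] and Spielman and Teng [14] to Bach and Huiberts [3], take the matrix to be random. This does not suit approximation problems. There the numbers $\phi_i(x_j)$ are exact and highly structured, and the matrix may be very ill conditioned. It is the measured values $f_j$ which carry noise.

Several results keep the matrix fixed. The bounds of Dadush and Hähnle [8] depend on a condition measure. Brunsch et al. [7] perturb only the costs, but treat network flows. Kelner and Spielman [11] perturb only the right side, and bound a random shadow of a nearly round polytope; their algorithm obtains roundness by rescaling. The closest work is that of Bach, Black, Huiberts and Kafer [2]. They leave the matrix unperturbed, and their bounds involve a mean width of the feasible set and tolerances on feasibility and optimality. Without perturbation, Black and Xue [5] show that all parametric paths for a given objective on a polytope can be exponentially long.

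We prove a bound for the exact solution which, for problem (a), is uniform over all matrices. To our knowledge, no such polynomial bound was known for a simplex method with $m$ unrestricted.

The proof uses three earlier ideas. The rule is parametric, in the sense of Gass and Saaty [9]. Vertices are counted by weighing the lengths of edges against the changes of slope, as in [2, 3, 10]. The duality gap is compared with a fixed optimal solution, in the manner of Kitahara and Mizuno [12].

Three further devices remove the dependence on $C$. First, the auxiliary objective is a randomly tilted, weighted $L_1$ distance from the starting vertex, so that no first phase is needed. Second, the relevant values of the parameter are shown to lie in at most $2m+1$ intervals of small logarithmic length, so that no tolerance is needed. Third, a random scaling of the rows supplies a good starting reference.

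Section 2 describes the algorithm and the rule, and Section 3 identifies the vertices visited. Section 4 bounds the number of iterations from a given reference, and Section 5 chooses the reference. Section 6 applies the bound to $L_1$ approximation and to general linear programs. Section 7 gives two examples, one of them a lower bound for all rules.

## 2. The Dual Simplex Algorithm

A *reference* is a set $B$ of $m$ indices for which the rows $c_i$, $i\in B$, are independent. Its *vertex* $a_B$ is the solution of $r_i(a)=0$, $i\in B$. Define vectors $\pi_i^B$, $i\in B$, by

$$c_k\pi_i^B=\delta_{ki},\qquad k\in B.$$

The $2m$ vectors $\pm\pi_i^B$ are the *edge directions* at $a_B$.

We call $f$ *nondegenerate* if $r_j(a_B)\ne0$ for every reference $B$ and every $j\notin B$. If $f$ has a density, this holds with probability one, whatever the matrix $C$. We assume it below.

The basic solution $w$ belonging to $B$ is determined by $C^Tw=b$ and $w_j=-\operatorname{sgn}r_j(a_B)$ for $j\notin B$. Let $R'(d)$ denote the one-sided derivative of $R$ at $a_B$ in the direction $d$. Then

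$$R'(\pm\pi_i^B)=1\pm w_i,\qquad i\in B. \tag{3}$$

Near $a_B$, the function $R$ is a sum of functions of the single coordinates $r_i$, $i\in B$. Hence $a_B$ minimizes $R$ if the $2m$ numbers (3) are nonnegative, and then $w$ solves (b).

Otherwise, one chooses an edge direction $d$ with $R'(d)<0$ and moves along it until the first nonzero residual vanishes. This must happen, since $R$ is bounded below. The new equation replaces the released one in the reference. This is one *iteration* of the dual simplex algorithm of [1, Section 5]. It remains to choose $d$.

Let $B_0$ be the starting reference. Write $a_0$ for its vertex and $\pi_k^0$ for $\pi_k^{B_0}$. For a vector $\theta=(\theta_k)_{k\in B_0}$, put

$$\omega_k=\|C\pi_k^0\|_1,\qquad Q_0(a)=\sum_{k\in B_0}\omega_k|r_k(a)|,\qquad Q(a)=Q_0(a)+\sum_{k\in B_0}\theta_k\omega_kr_k(a). \tag{4}$$

**The rule.** *Draw $\theta$ once, uniformly from $[-\frac12,\frac12]^m$ and independently of $f$. At each vertex, among the edge directions with $R'(d)<0$, choose the one which maximizes $-R'(d)/Q'(d)$.*

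The rule needs one additional column in the tableau, so an iteration still costs $O(mn)$ arithmetic operations. Let $N$ be the number of iterations.

In the analysis we allow any $\theta$ with $\|\theta\|_\infty\le\frac34$. Since $a-a_0=\sum_{k\in B_0}r_k(a)\pi_k^0$, we have

$$\|C(a-a_0)\|_1\le Q_0(a),\qquad \tfrac14Q_0(a)\le Q(a)\le2Q_0(a). \tag{5}$$

Finally, let

$$D=\min\{Q_0(a)\mid a\text{ minimizes }R\}, \tag{6}$$

and let $a^*$ attain this minimum. The number $D$ does not depend on $\theta$.

## 3. The Parametric Problem

Let $v(d)=(\omega_kc_kd)_{k\in B_0}$. The linear map $v$ is injective, and

$$Q'(d)=Q_0'(d)+\theta^Tv(d).$$

At a vertex $a_B$, consider the $2m$ numbers

$$R'(d)+tQ'(d),\qquad d=\pm\pi_i^B,\quad i\in B. \tag{7}$$

They depend on $f$ only through the signs of $r_j(a_B)$, $j\notin B$. For $t>0$, the function $R+tQ$ is convex, and near $a_B$ it separates in the same way as $R$. Thus $a_B$ minimizes it if and only if the numbers (7) are nonnegative. If they are positive, $a_B$ is the only minimizer.

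LEMMA 1. *For almost every $\theta$, the rule is well defined for all nondegenerate $f$. Let $a_0,\dots,a_N$ be the vertices visited. There are numbers*

$$\infty=\tau_{-1}>\tau_0>\dots>\tau_N=0,\qquad \tau_0\le8,$$

*with the following properties.*

(i) *For $t>0$, the numbers (7) at $a_\nu$ are all positive exactly when $\tau_\nu<t<\tau_{\nu-1}$. At a vertex which is not visited, they are not all positive for any $t>0$.*

(ii) *For $\nu<N$, the increment $\Delta_\nu=Q(a_{\nu+1})-Q(a_\nu)$ is positive, and $R(a_\nu)-R(a_{\nu+1})=\tau_\nu\Delta_\nu$.*

(iii) *$\sum_\nu\Delta_\nu=Q(a_N)\le2D$.*

*Proof.* We first exclude ties. For opposite directions, the two numbers (7) have sum at least $2$, so they cannot both vanish. Suppose they vanish for independent directions $d,d'$ at the same $t>0$. Then $(\theta^Tv(d),\theta^Tv(d'))$ lies on a line in the plane, which is determined by $B$ and the residual signs. Since $v(d)$ and $v(d')$ are independent, this confines $\theta$ to a null set. There are finitely many references and sign vectors. We discard all these null sets, so that at most one of the numbers (7) vanishes at any vertex and any $t>0$.

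Feasibility of (1) gives $|b^Td|\le\|Cd\|_1$. Hence at $a_0$ we have $R'(\pm\pi_k^0)\ge-2\omega_k$ and $Q'(\pm\pi_k^0)\ge\omega_k/4$. The numbers (7) are therefore positive for $t>8$.

Suppose that at $a_\nu$ they are all positive on a nonempty interval with upper end $\tau_{\nu-1}$. A direction with $R'(d)\ge0$ keeps its number positive for all smaller $t>0$. A direction with $R'(d)<0$ must have $Q'(d)>0$, and its number is positive exactly for $t>-R'(d)/Q'(d)$. If there is no direction of the second kind, the algorithm stops and $\tau_\nu=0$. Otherwise, the lower end $\tau_\nu$ of the interval is the largest of these ratios. It is attained by just one $d$, which the rule selects.

Both $R$ and $Q$ are linear along the selected edge, and $R+\tau_\nu Q$ is constant on it. This gives (ii), and shows that $a_{\nu+1}$ minimizes $R+\tau_\nu Q$. At $a_{\nu+1}$ and $t=\tau_\nu$, the number (7) for the direction back to $a_\nu$ vanishes, so all the others are positive. That number is positive exactly for $t<\tau_\nu$. The induction thus continues. It ends because $R$ decreases strictly.

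The intervals $(\tau_\nu,\tau_{\nu-1})$ cover all but finitely many $t>0$. A vertex at which the numbers (7) are all positive for some $t>0$ is the unique minimizer for an open set of $t$. It is therefore one of the $a_\nu$, which proves (i).

For small $t>0$ we have $R(a_N)+tQ(a_N)\le R(a^*)+tQ(a^*)$. Hence $Q(a_N)\le Q(a^*)\le2D$. Since $Q(a_0)=0$, this proves (iii). ∎

## 4. The Number of Iterations

In this section $C$, $b$ and $B_0$ are fixed, and $f$ is random. We make the following assumption.

(H) *The $f_j$ are independent, and each has a positive density whose logarithm is Lipschitz with constant $1/\sigma$.*

For example, (H) holds if $f=\bar f+e$, where $\bar f$ is any fixed vector and the $e_j$ are independent Laplace variables of scale $\sigma$, that is, with density $(2\sigma)^{-1}\exp(-|x|/\sigma)$.

Put

$$J=\lceil4m\ln(en/m)\rceil,\qquad \eta=\frac1{4J},\qquad \delta=\frac\sigma{12n},\qquad Y=\frac{2D}{\eta\delta}. \tag{8}$$

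Note that $\eta\le1/(16m)$. We call a vertex $a_B$ *crowded* if $|r_j(a_B)|<\delta$ for some $j\notin B$. We call it *sharp* if, for some $t\in(0,8]$, all the numbers (7) are at least $\eta t$. By Lemma 1, a sharp vertex is visited.

LEMMA 2. *For almost every fixed $\theta$, the expected number of crowded vertices visited is at most $(EN+1)/12$.*

*Proof.* Translation of the density in (H) gives $P(f_j>x+\delta)\ge e^{-\delta/\sigma}P(f_j>x)$ for every $x$. The same holds for the lower tail.

Fix $B$. Condition on the values $f_i$, $i\in B$, and on the signs of $r_j(a_B)$, $j\notin B$. By Lemma 1(i), this determines whether $a_B$ is visited. The remaining $f_j$ are still independent, each restricted to a half-line ending at $c_ja_B$. The conditional probability that $a_B$ is crowded is thus at most $n\delta/\sigma=1/12$. Sum over $B$. ∎

Let $P_\rho$ refer to $\theta$ uniform on $[-\rho,\rho]^m$.

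LEMMA 3. *Fix a nondegenerate $f$ and a reference $B\ne B_0$. If $\frac12\le\rho\le\frac34-\eta$, then*

$$P_\rho(a_B\text{ is visited})\le3P_{\rho+\eta}(a_B\text{ is sharp}).$$

*Proof.* Divide (7) by $t$ and set $z=1/t$. We obtain the functions

$$L_d(\theta,z)=zR'(d)+Q_0'(d)+\theta^Tv(d),$$

which are affine in $(\theta,z)$. Let $\Omega$ be the set of $\theta\in[-\rho,\rho]^m$ for which some $z\ge\frac18$ makes all the $L_d$ positive. Apart from a null set, these are the $\theta$ for which $a_B$ is visited. We may assume that $\Omega$ is not empty. Choose $\theta^1\in\Omega$ and a corresponding $z^1$.

For $i\in B$, let $L_i^\pm$ be the values at $(\theta^1,z^1)$ for $d=\pm\pi_i^B$. They are positive, and their sum is at least $2z^1\ge\frac14$. We can therefore choose $|\zeta_i|\le\frac18$ such that

$$L_i^++\zeta_i\ge\tfrac18,\qquad L_i^--\zeta_i\ge\tfrac18.$$

Define

$$\theta_k^2=\theta_k^1+\frac1{\omega_k}\sum_{i\in B}\zeta_i\,c_i\pi_k^0,\qquad k\in B_0.$$

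The definition of $\omega_k$ gives $\|\theta^2-\theta^1\|_\infty\le\frac18$. Also, since $d=\sum_{k\in B_0}(c_kd)\pi_k^0$,

$$(\theta^2-\theta^1)^Tv(d)=\sum_{i\in B}\zeta_i\,c_id.$$

Hence $L_d(\theta^2,z^1)\ge\frac18$ for all $2m$ directions.

Now apply to $\Omega$ the map $\theta\mapsto(1-8\eta)\theta+8\eta\theta^2$, and take the same convex combination of the values of $z$. At every image point all the $L_d$ are at least $\eta$, so $a_B$ is sharp. The image lies in $[-\rho-\eta,\rho+\eta]^m$. Its volume is $(1-8\eta)^m\ge\frac12$ times that of $\Omega$. The ratio of the volumes of the two cubes is at most $(1+2\eta)^m\le e^{1/8}$. Since $2e^{1/8}<3$, the lemma follows. ∎

The next lemma involves no probability.

LEMMA 4. *Let $U$ be the set of $\nu<N$ such that $a_\nu$ is sharp and neither $a_\nu$ nor $a_{\nu+1}$ is crowded. Then*

$$|U|^2\le6mY\ln(1+Y).$$

*Proof.* Let $\nu\in U$, and let $t_\nu$ be a value of $t$ for which $a_\nu$ is sharp. Then $\tau_\nu<t_\nu<\tau_{\nu-1}$. If equation $i$ leaves the reference in this iteration, the step is $|r_i(a_{\nu+1})|\ge\delta$ times an edge direction. Hence $R+t_\nu Q$ increases along the step by at least $\eta\delta t_\nu$. By Lemma 1(ii),

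$$(1-\tau_\nu/t_\nu)\,\Delta_\nu\ge\eta\delta. \tag{9}$$

We next locate $\tau_\nu$. Let $g_\nu=R(a_\nu)-R(a^*)$. By (9), $g_\nu\ge\tau_\nu\Delta_\nu\ge\eta\delta\tau_\nu$. Since $a_\nu$ minimizes $R+\tau_\nu Q$, we also have $g_\nu\le\tau_\nu Q(a^*)$. Thus

$$\eta\delta\tau_\nu\le g_\nu\le2D\tau_\nu. \tag{10}$$

Fix an optimal solution $w^*$ of (b) which is an extreme point of (1). At most $m$ of its coordinates lie in $(-1,1)$. By duality, $R(a^*)=f^Tw^*$. Therefore, for every $a$,

$$R(a)-R(a^*)=\sum_{j=1}^n\bigl(|r_j(a)|+w_j^*r_j(a)\bigr). \tag{11}$$

For each $j$ with $r_j(a_\nu)\ne0$, put $\lambda_j=1+w_j^*\operatorname{sgn}r_j(a_\nu)$. Then $g_\nu=\sum\lambda_j|r_j(a_\nu)|$. Let $\lambda$ be the largest $\lambda_j$. It is positive, and belongs to the set

$$\{2\}\cup\{1\pm w_j^*\mid |w_j^*|<1\}.$$

This set has at most $2m+1$ elements and does not depend on $\nu$.

Since $a_\nu$ is not crowded, $g_\nu\ge\lambda\delta$. On the other hand, every term of (11) vanishes at $a^*$. So if $\lambda_j>0$, then $r_j(a^*)$ is zero or has the sign opposite to that of $r_j(a_\nu)$. In either case $|r_j(a_\nu)|\le|c_j(a_\nu-a^*)|$. By (5) and Lemma 1(iii),

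$$g_\nu\le\lambda\|C(a_\nu-a^*)\|_1\le\lambda\bigl(Q_0(a_\nu)+Q_0(a^*)\bigr)\le9\lambda D.$$

Combining these estimates with (10), we get

$$\frac{\lambda\delta}{2D}\le\tau_\nu\le\frac{9\lambda D}{\eta\delta}. \tag{12}$$

The ratio of the two ends of this interval is $\frac92\eta Y^2\le Y^2/e$.

Consider the indices in $U$ with a given value of $\lambda$. If $\nu'<\nu$ are consecutive among them, then $t_\nu<\tau_{\nu'}$, and so

$$1-\tau_\nu/t_\nu\le\ln(t_\nu/\tau_\nu)\le\ln(\tau_{\nu'}/\tau_\nu).$$

For the first of them, $1-\tau_\nu/t_\nu\le1$. By (12), the sum of $1-\tau_\nu/t_\nu$ over these indices is at most $1+\ln(Y^2/e)\le2\ln(1+Y)$. Summing over at most $3m$ values of $\lambda$,

$$\sum_{\nu\in U}(1-\tau_\nu/t_\nu)\le6m\ln(1+Y).$$

Finally, (9), the Cauchy–Schwarz inequality and Lemma 1(iii) give

$$|U|^2\eta\delta\le2D\cdot6m\ln(1+Y).\qquad∎$$

THEOREM 1. *Let $C$ have rank $m$, let (1) be feasible, and let $f$ satisfy (H). From any reference $B_0$ chosen independently of $f$, the algorithm finds an exact minimizer of $R$ and an exact solution of (b), with*

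$$EN\le8+15\,E\sqrt{mY\ln(1+Y)},\qquad Y\le480\,mn\ln(en/m)\,\frac D\sigma. \tag{13}$$

*Proof.* Let $N(\rho)$ be the expectation of $N$ over $f$ and over $\theta$ uniform on $[-\rho,\rho]^m$. Put $G=E\sqrt{6mY\ln(1+Y)}$, which does not depend on $\rho$.

The number of sharp vertices is at most $|U|+1$ plus twice the number of crowded vertices visited. Sum Lemma 3 over $B\ne B_0$, and apply Lemmas 2 and 4. For $\frac12\le\rho\le\frac34-\eta$, we obtain

$$N(\rho)\le3\Bigl(G+1+\tfrac16\bigl(N(\rho+\eta)+1\bigr)\Bigr)=3G+\tfrac72+\tfrac12N(\rho+\eta).$$

Since $J\eta=\frac14$, this may be applied $J$ times, starting at $\rho=\frac12$. It gives

$$N(\tfrac12)\le6G+7+2^{-J}N(\tfrac34).$$

No reference is repeated, so $N(\frac34)\le\binom nm\le(en/m)^m\le2^J$. Hence $EN\le6G+8$. The estimate for $Y$ follows from (8), since $J\le5m\ln(en/m)$. ∎

## 5. The Starting Reference

The matrix enters (13) only through $D$. We now choose $B_0$ so that $D$ is comparable, in expectation, with the sum of the absolute optimal residuals. The choice does not look at $f$.

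(1) Draw independent exponential variables $\xi_1,\dots,\xi_n$ of mean one. Put $u_j=\xi_j+1/n$, and let $\tilde C$ have the rows $c_j/u_j$.

(2) Apply Gaussian elimination with partial pivoting to $\tilde C$, and take the $m$ pivot rows as a reference $B$.

(3) While the exchange of one row multiplies $|\det\tilde C_B|$ by more than $2$, make such an exchange. Let $B_0$ be the final reference.

In step (2), the rows are expressed by multipliers of modulus at most one, and the multipliers of the pivot rows form a unit triangular matrix. By Hadamard's inequality, no other reference has a determinant more than $m^{m/2}$ times as large. Step (3) therefore makes at most $\frac12m\log_2m$ exchanges. At the end, by Cramer's rule,

$$|c_j\pi_k^0|\le2u_j/u_k,\qquad k\in B_0,\quad j=1,\dots,n. \tag{14}$$

LEMMA 5. *For fixed $a$ and $f$, this choice satisfies*

$$E\,Q_0(a)\le\Gamma\|r(a)\|_1,\qquad \Gamma=4(2+m\ln n)\bigl(1+\ln(n+1)\bigr).$$

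*Proof.* For each set $S$ of $m-1$ independent rows, choose $d_S$ annihilated by these rows, with $\|Cd_S\|_1=1$. Write $p_j=|c_jd_S|$, and put

$$H_S=\min\{\xi_j/p_j\mid p_j\ge1/(2n)\},\qquad H=\max_SH_S.$$

The $p_j$ occurring in the minimum have sum at least $\frac12$. Hence $P(H_S>x)\le e^{-x/2}$. There are at most $n^m$ sets $S$, so integration of the union bound gives $EH\le2+2m\ln n$.

Let $k\in B_0$, take $S=B_0\setminus\{k\}$, and let $j$ attain $H_S$. Then $|c_j\pi_k^0|=\omega_kp_j$ and $u_j/p_j\le H+2$. By (14), $\omega_k\le2(H+2)/u_k$. Consequently

$$Q_0(a)\le2\sum_{k=1}^n\frac{H+2}{u_k}\,|r_k(a)|.$$

With the other variables fixed, $H$ is nondecreasing in $\xi_k$ and $1/u_k$ is decreasing. The expectation of $(H+2)/u_k$ is therefore at most $E(H+2)\,E(1/u_k)$. Finally,

$$E(1/u_k)\le\int_0^1\frac{dx}{x+1/n}+1=1+\ln(n+1).\qquad∎$$

From now on, the algorithm includes this choice of $B_0$. All constants implied by the $O$ notation are absolute.

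THEOREM 2. *Let $C$ have rank $m$, let (1) be feasible, and let $f$ satisfy (H). Let $M$ be the least value of $\|r(a)\|_1$ among the minimizers of $R$, and let $\kappa\ge1+EM/(n\sigma)$. Then*

$$EN=O\bigl(m^{3/2}n\sqrt\kappa\,\log^2(n\kappa)\bigr). \tag{15}$$

*Proof.* For fixed $f$, apply Lemma 5 at a minimizer attaining $M$. This gives $ED\le\Gamma\,EM$, and hence $EY=O(m^2n^2\kappa\log^3n)$. The function $\sqrt{y\ln(1+y)}$ is increasing. It is also concave, being the geometric mean of two nonnegative concave functions. Now average (13) over $B_0$ and apply Jensen's inequality. ∎

## 6. $L_1$ Approximation and Linear Programming

In problem (a), the quantity $M$ is the error of best approximation itself.

THEOREM 3. *Let $C$ be any matrix of rank $m$ and $\bar f$ any fixed vector. Let $f=\bar f+e$, and put*

$$\kappa=1+\frac1{n\sigma}\min_a\|Ca-\bar f\|_1.$$

*If the $e_j$ are independent Laplace variables of scale $\sigma$, the expected number of iterations needed to find an exact $L_1$ solution for $f$ satisfies (15). In particular, if $\bar f$ is in the range of $C$, then*

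$$EN=O(m^{3/2}n\log^2n).$$

*If the $e_j$ are independent Gaussian variables of mean zero and standard deviation $\sigma$, both bounds hold with an additional factor $(\log n)^{1/4}$.*

*Proof.* We have $M\le\min_a\|Ca-\bar f\|_1+\|e\|_1$. In the Laplace case $E\|e\|_1=n\sigma$, so Theorem 2 applies with $2\kappa$.

For the Gaussian case, let $T=\sqrt{2\ln n}>1$. Put $h(x)=x^2/2$ for $|x|\le T$, and $h(x)=T|x|-T^2/2$ otherwise. Then $h$ is Lipschitz with constant $T$, and $|x|-\frac12\le h(x)\le x^2/2$. Moreover,

$$\sqrt{2\pi}\le\int e^{-h(x)}dx\le\sqrt{2\pi}+\frac2Te^{-T^2/2}\le\sqrt{2\pi}\,(1+1/n).$$

Let $q$ be the probability density proportional to $e^{-h(x/\sigma)}$. It satisfies (H) with $\sigma/T$ in place of $\sigma$, and has mean absolute value at most $2\sigma$. For errors with density $q$, Theorem 2 therefore applies with $3T\kappa$. The Gaussian density is at most $(1+1/n)q$. Since $N\ge0$, its expectation under Gaussian errors is at most $(1+1/n)^n<e$ times its expectation under $q$. ∎

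If the data contain no noise, the algorithm may add its own.

THEOREM 4. *Let $C$ have rank $m$, let $f$ be any vector, and let $0<\varepsilon\le1$. Applied to a suitable random perturbation of $f$, the algorithm returns $\hat a$ with*

$$E\|C\hat a-f\|_1\le(1+\varepsilon)\min_a\|Ca-f\|_1,$$

*after an expected $O(m^2n\,\varepsilon^{-1/2}\log^3(n/\varepsilon))$ iterations.*

*Proof.* Let $R^*$ be the minimum. Draw a reference as in Section 5, and let $R_0$ be the $L_1$ error of its vertex. By (5) and Lemma 5, $R^*\le R_0$ and $ER_0\le(1+\Gamma)R^*$. If $R_0=0$, return this vertex.

Otherwise add to $f$ independent Laplace errors $e_j$ of scale

$$\sigma=\frac{\varepsilon R_0}{2n(1+\Gamma)},$$

and run the algorithm with an independently drawn start. Its output satisfies $\|C\hat a-f\|_1\le R^*+2\|e\|_1$, which gives the first assertion. Given $R_0$, Theorem 3 applies with $\kappa\le1+2(1+\Gamma)/\varepsilon$, which gives the second. ∎

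For problem (b), $M$ is controlled by the depth of a feasible point inside the bounds. The algorithm need not know this point.

THEOREM 5. *Let $f=\bar f+e$, where $\bar f$ is fixed, $|\bar f_j|\le1$, and the $e_j$ are independent Laplace variables of scale $\sigma\le1$. Let $C$ have rank $m$.*

(i) *If (1) has a solution $\bar w$ with $\|\bar w\|_\infty\le1-\gamma$, where $\gamma>0$, then problem (b) is solved exactly with*

$$EN=O\Bigl(m^{3/2}n\,(\gamma\sigma)^{-1/2}\log^2\frac n{\gamma\sigma}\Bigr).$$

(ii) *Let $P=\{x\ge0\mid C^Tx=b\}$ be any nonempty bounded polyhedron, and suppose that the numbers $h_j=\max_Px_j$ are positive and given. Then $\sum_jf_jx_j/h_j$ is maximized exactly over $P$ with*

$$EN=O\bigl((mn)^{3/2}\sigma^{-1/2}\log^2(n/\sigma)\bigr).$$

*Proof.* (i) For every $a$,

$$R(a)-f^T\bar w=\sum_j\bigl(|r_j(a)|+\bar w_jr_j(a)\bigr)\ge\gamma\|r(a)\|_1.$$

At $a=0$, the left side is at most $2\|f\|_1$. Hence $EM\le4n/\gamma$, and Theorem 2 applies.

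(ii) Substitute $x_j=h_j(1+w_j)$. The bounds $w_j\le1$ are redundant, so the problem takes the form (b). The average of $n$ points of $P$ maximizing the respective coordinates has $h_j/n\le x_j\le h_j$ for all $j$. Thus (i) applies with $\gamma=1/n$. ∎

Part (i) includes regression at the quantile $q\in(0,1)$. There $\bar w_j=1-2q$ for all $j$, and $\gamma=2\min(q,1-q)$.

## 7. Examples

The first example illustrates the rule on the six equations of [1, Section 6]. Here

$$C^T=\begin{pmatrix}1&1&1&2&2&3\\1&-1&2&4&1&1\end{pmatrix},\qquad f^T=(3,\ 1,\ 7,\ 11.1,\ 6.9,\ 7.2).$$

Take $B_0=\{1,2\}$, so that $\omega_1=9$ and $\omega_2=4$. For $\theta=(0,0)$ the computation is as follows.

| Reference | Vertex | $R$ | Ratios $-R'/Q'$ |
|---|---|---|---|
| $\{1,2\}$ | $(2,\ 1)$ | 8.2 | $7/9$ for equation 1 |
| $\{6,2\}$ | $(2.05,\ 1.05)$ | 7.5 | $1/3$ for equation 6, $5/17$ for equation 2 |
| $\{4,2\}$ | $(151/60,\ 91/60)$ | 4.7 | none |

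For $\theta=(0,\frac12)$, the ratio $5/17$ becomes $5/13$. Equation 2 then leaves instead of equation 6, and the algorithm ends at the other optimal vertex, $(1.77,\ 1.89)$.

The second example shows that the factor $n$ in Theorem 3 is needed. Let $n=m(2p+1)$, and let each of the $m$ unit vectors occur $2p+1$ times as a row of $C$. Let the $f_j$ be independent with a common density. The $L_1$ solution consists of the $m$ group medians.

A reference contains one equation from each group. An iteration moves one coordinate to an adjacent order statistic of its group. If the starting reference is chosen independently of $f$, its rank in each group is uniform, and its expected distance from the middle rank is $p(p+1)/(2p+1)\ge p/2$. Hence every pivot rule satisfies

$$EN\ge mp/2=(n-m)/4.$$

## 8. Comments and Conclusion

Noise in the measured values is enough to make the dual simplex algorithm polynomial in expectation, under the present rule, for every choice of linearly independent approximating functions on the given points. The matrix may violate the Haar condition, it may be arbitrarily close to a matrix of lower rank, and the best approximation need not be unique. The algorithm keeps the advantage emphasized in [1]: it uses no artificial variables and no first phase. For fixed $m$ and consistent unperturbed equations, the second example shows that the dependence on $n$ is best possible, up to logarithmic factors, among starts chosen independently of the data.

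Two limitations should be stated. First, the theorems concern the rule of Section 2, with iterations between adjacent vertices. They do not cover Usow's cyclic rule, the greatest decrease rule of [1], or steps which always continue to the minimum along a line. For those rules, whether a vertex is visited depends on the earlier path, and the proof of Lemma 2 does not apply. Second, the bounds grow as $\sigma^{-1/2}$, apart from logarithms. They do not give a polynomial bound for the exact solution of an arbitrary unperturbed problem.

## References

1. N. N. Abdelmalek, On the discrete linear $L_1$ approximation and $L_1$ solutions of overdetermined linear equations, *J. Approximation Theory* **11** (1974), 38–53.
2. E. Bach, A. Black, S. Huiberts, and S. Kafer, Beyond smoothed analysis: Analyzing the simplex method by-the-book, *in* "Proc. 58th ACM Symposium on Theory of Computing," 2026, 222–233.
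3. E. Bach and S. Huiberts, Optimal smoothed analysis of the simplex method, *in* "Proc. 66th IEEE Symposium on Foundations of Computer Science," 2025.
4. I. Barrodale and F. D. K. Roberts, An improved algorithm for discrete $l_1$ linear approximation, *SIAM J. Numer. Anal.* **10** (1973), 839–848.
5. A. E. Black and L. Xue, Any proof of polynomial Hirsch must be completely incoherent, arXiv:2607.11628, 2026.
6. K. H. Borgwardt, "The Simplex Method: A Probabilistic Analysis," Springer, Berlin, 1987.
7. T. Brunsch, K. Cornelissen, B. Manthey, H. Röglin, and C. Rösner, Smoothed analysis of the successive shortest path algorithm, *SIAM J. Comput.* **44** (2015), 1798–1819.
8. D. Dadush and N. Hähnle, On the shadow simplex method for curved polyhedra, *Discrete Comput. Geom.* **56** (2016), 882–909.
9. S. Gass and T. Saaty, The computational algorithm for the parametric objective function, *Naval Res. Logist. Quart.* **2** (1955), 39–45.
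10. S. Huiberts, Y. T. Lee, and X. Zhang, Upper and lower bounds on the smoothed complexity of the simplex method, *in* "Proc. 55th ACM Symposium on Theory of Computing," 2023.
11. J. A. Kelner and D. A. Spielman, A randomized polynomial-time simplex algorithm for linear programming, *in* "Proc. 38th ACM Symposium on Theory of Computing," 2006, 51–60.
12. T. Kitahara and S. Mizuno, A bound for the number of different basic solutions generated by the simplex method, *Math. Programming* **137** (2013), 579–586.
13. S. Portnoy and R. Koenker, The Gaussian hare and the Laplacian tortoise: Computability of squared-error versus absolute-error estimators, *Statist. Sci.* **12** (1997), 279–300.
14. D. A. Spielman and S.-H. Teng, Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time, *J. ACM* **51** (2004), 385–463.
15. K. H. Usow, On $L_1$ approximation. II. Computation for discrete functions and discretization effects, *SIAM J. Numer. Anal.* **4** (1967), 233–244.
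16. H. M. Wagner, Linear programming techniques for regression analysis, *J. Amer. Statist. Assoc.* **54** (1959), 206–212.
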